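# How Much Smoothness Can Robust Bias Correction Exploit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust bias correction combines local polynomial fits of degrees $p$ and $p+1$, computed with one nonnegative kernel at two bandwidths. The kernel and the bandwidth ratio are usually thought to affect only constants. This paper shows that they affect the coverage error rate, and finds the best rate they can deliver. If the regression function and the design density have Hölder smoothness $\beta$ and $\gamma$, that rate is $n^{-\zeta/(\zeta+1)}$ with $\zeta=\min\{\beta,\,p+2+\gamma,\,\bar\zeta\}$. At a boundary point the ceiling $\bar\zeta$ is $2p+3$ for the level and $p+4$ for every derivative, compared with $p+2$ in existing minimax theory. One correction step can therefore more than double the order of the estimator without knowledge of the design. The kernels that achieve this are built from a Rogers–Ramanujan series. At interior points the ceiling is $p+3$ or $p+2$, according to parity. For the uniform and triangular kernels we give a closed-form ratio that gains one order at the boundary.

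## 1. Introduction

Consider a random sample $(Y_i,X_i)$, $i\le n$, from a distribution $F$ satisfying
$$Y=\mu(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0 .$$
We want a confidence interval for $\theta=\mu^{(\nu)}(0)$, where the origin is an interior or a boundary point of the support of $X$.

Robust bias correction (RBC) [4, 7] starts from a local polynomial fit of degree $p\ge\nu$, with kernel $K\ge0$ and bandwidth $h$. It estimates the leading bias from a fit of degree $p+1$ with the same kernel and bandwidth $b=h/\rho$, subtracts it, and Studentizes the difference. If the remaining bias has order $h^{\zeta-\nu}$, the best choice of $h$ gives coverage error of order $n^{-\zeta/(\zeta+1)}$.

Calonico, Cattaneo and Farrell [6], hereafter CCF, obtain $\zeta=p+2$ at the boundary and $\zeta\in\{p+2,p+3\}$ in the interior when $\mu$ is smooth. Following [12], they present the resulting rates as minimax over a class of intervals in which $K$ and $\rho$ are free. They then tune $K$ and $\rho$ for length, treating these choices as matters of constants; see also [5]. We ask how large $\zeta$ can be made, with $p$ fixed, by the choice of $K$ and $\rho$ alone.

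Two bandwidths leave room for bias terms to cancel. The difficulty is that they must cancel for every design density $f$ at once, so all products of derivatives of $\mu$ and $f$ below the target order have to drop out. We solve this problem for every $p$, every $\nu$, both locations and all Hölder exponents. There are three main findings.

First, at a boundary point the order for the level can be raised from $p+2$ to $2p+3$, and no further. Local linear RBC can have coverage error $n^{-5/6}$ in place of $n^{-3/4}$, which is faster than anything it can achieve in the interior.

Second, for derivatives the ceiling is $p+4$. When $p\ge2$, the best boundary rate therefore depends on $\nu$.

Third, these gains require a smooth design density if the bandwidths are nonrandom. The same holds for the familiar extra order at interior points. This leads to a correction of the minimax result of CCF (Section 5).

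Cancelling bias by combining estimators goes back at least to the generalized jackknife [14, 17]. For local polynomials, [11] combines skewed local linear fits and [9] uses data sharpening. These methods change the estimator, whereas we keep the RBC formula and find its limits. The analysis of RBC without extra smoothness in [2] and the prepivoting approach of [8] address different questions.

Our construction uses polynomials with geometric recurrence coefficients. Such polynomials were studied in connection with the Rogers–Ramanujan continued fraction in [1], and related self-similar spectral transformations appear in [18]. To our knowledge their link to bias correction is new.

Section 2 gives the setup and Section 3 the main theorems. Section 4 treats standard kernels, Section 5 gives the minimax rates, and Section 6 concludes. All proofs are in the supplement that follows.

## 2. Assumptions and Estimators

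Let $\mathcal X=[0,1]$ in the boundary case and $\mathcal X=[-1,1]$ in the interior case. For $\beta>0$, let $\|g\|_\beta$ be the usual Hölder norm on $\mathcal X$. It bounds the derivatives of $g$ through order $S=\lceil\beta\rceil-1$ and the Hölder constant of $g^{(S)}$ with exponent $\beta-S$. Let $\|g\|_0$ be the supremum norm.

**Assumption 1.** Fix $\beta>\nu$, $\gamma\ge0$ and $M\ge300$. The class $\mathscr F=\mathscr F(\beta,\gamma)$ consists of the distributions for which:

1. $X$ has a continuous density $f\ge1/M$ on $\mathcal X$, with $\|f\|_\gamma\le M$.
2. $\|\mu\|_\beta\le M$.
3. Given $X$, the error has mean zero, a density bounded by $M$, and eighth moment at most $M$.

The design condition of CCF corresponds to $\gamma=0$. Our lower bounds use only errors that are independent of $X$ and are normal or a mixture of two normals.

Let $\hat m_b$ be the polynomial of degree at most $p+1$ that minimizes $\sum_i\{Y_i-m(X_i)\}^2K(X_i/b)$, and let $\hat c$ be its coefficient of $x^{p+1}$. The RBC estimator $\hat\theta$ is the $\nu$th derivative at zero of the degree-$p$ fit, with bandwidth $h$, to the outcomes $Y_i-\hat cX_i^{p+1}$. It is linear in the outcomes, and we write
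$$\hat\theta=h^{-\nu}\sum_iW_iY_i,\qquad \hat\vartheta^2=h^{-2\nu}\sum_iW_i^2\{Y_i-\hat m_b(X_i)\}^2,\qquad I=[\hat\theta\pm z\hat\vartheta],$$
where $z=\Phi^{-1}(1-\alpha/2)$. This is the interval recommended by CCF. It may be defined arbitrarily when a fit is not unique.

**Assumption 2.** The kernel does not vary with $n$. It is even, bounded, nonnegative, supported in $[-1,1]$, and has positive integral. The bandwidths are nonrandom, $h\to0$, $nh\to\infty$, and $\rho=h/b$ stays in a compact subset of $(0,\infty)$.

## 3. Sharp Bias and Coverage Error Bounds

Put $d=p+1$ and $Dg=g^{(\nu)}(0)$. For a weight $w$ on $\mathcal X$, let $\Pi_k^w$ be the $L^2(w)$ projection onto polynomials of degree at most $k$. Define
$$\mathcal L_w(g)=D(g-\Pi^w_pg),\qquad \mathcal C_w(g)=\text{the coefficient of }u^d\text{ in }\Pi^w_dg .$$
With $w_h(u)=K(u)f(hu)$, the fixed-$n$ bias of $h^\nu\hat\theta$ is
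$$B_F(h,\rho)=\rho^d\,\mathcal L_{w_h}(u^d)\,\mathcal C_{w_b}\{\mu(b\,\cdot)\}-\mathcal L_{w_h}\{\mu(h\,\cdot)\}. \tag{1}$$
The bias term in the expansions of CCF is $\sqrt{nh}\,B_F$. Set
$$\zeta_\star=\min\{\beta,\;p+2+\gamma,\;\bar\zeta\},$$
where $\bar\zeta$ is given in the following table.

| Location | Case | Ceiling $\bar\zeta$ | Exponent in CCF for smooth $\mu$ |
|---|---|---|---|
| Boundary | $\nu=0$ | $2p+3$ | $p+2$ |
| Boundary | $\nu\ge1$ | $p+4$ | $p+2$ |
| Interior | $p-\nu$ odd | $p+3$ | $p+3$ |
| Interior | $p-\nu$ even | $p+2$ | $p+2$ |

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) For every kernel and all bandwidth sequences, $\liminf_n h^{-\zeta_\star}\sup_{F\in\mathscr F}|B_F(h,\rho)|>0$.*

*(ii) There are a kernel and a fixed $\rho$, depending only on $p$, $\nu$ and the location, such that $\sup_{F\in\mathscr F}|B_F(h,\rho)|=O(h^{\zeta_\star})$.*

*At interior points every pair $(K,\rho)$ satisfies (ii). At the boundary, $K$ can be taken to be the exponential of a polynomial in $|u|$ on $[-1,1]$. When $\nu=0$, such a kernel exists for each $\rho\ge4$.*

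We also need to pass from bias to coverage. The proof of the Edgeworth expansion in CCF bounds the Taylor remainder of $\mu$ by a multiple of the bias. That step is unavailable when bias terms cancel, so we prove the required bounds directly. Write $N=nh$ and $\delta=h^{\min\{\beta,p+2\}}$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. There are constants $c,C>0$ such that the following hold for large $n$.*

*(i) For every $F\in\mathscr F$,*
$$c\min\{NB_F^2,1\}-C(N^{-1}+\delta^2)\;\le\;1-\alpha-\mathbb P_F[\theta\in I]\;\le\;C(NB_F^2+N^{-1}+\delta^2).$$

*(ii) If $z^2\ne3$, then $\sup_{F\in\mathscr F}|\mathbb P_F[\theta\in I]-(1-\alpha)|\ge c/N$.*

The condition $z^2\neq3$ excludes one nominal level, about 91.7%, at which kurtosis has no effect of order $1/N$.

### 3.1. Boundary Details

A least squares fit is an average of interpolating polynomials at random nodes. The main fit uses $p+1$ nodes and the correction uses $p+2$.

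For the level, we show that $j$ additional orders cancel for all designs exactly when the two node sets, suitably weighted and scaled, give the same mean to every symmetric function of degree at most $j$. The elementary symmetric function of degree $p+2$ is positive on the larger set and zero on the smaller. Hence $j\le p+1$, which gives the ceiling $2p+3$.

To reach the ceiling, we build the orthogonal polynomials of $K$ from the truncated Rogers–Ramanujan series
$$V(s)=\sum_{k=0}^{p+1}\frac{q^{k^2+k}(-s)^k}{(1-q)\cdots(1-q^k)},\qquad q=1/\rho. \tag{2}$$

For example, take $p=1$ and $b=h/2$. Let the moments of $K$ on the half-line, of orders $0$ to $6$, be
$$1,\ 2,\ 6,\ 24,\ 144,\ 1584,\ 36288 \tag{3}$$
after normalization and a change of scale. Then local linear RBC has boundary bias $O(h^5)$ whenever $\beta\ge5$ and $\gamma\ge2$.

For derivatives a different obstruction appears. The bias coefficients of the correction satisfy a differential identity under perturbations of the design. Those of the main fit satisfy it only when $\nu=0$.

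### 3.2. Design Details

The boundary ceilings arise because the design is unknown.

**Proposition 1.** *At a boundary point, suppose that $X$ is uniformly distributed. For every $p\ge\nu$ and every $\beta>\nu$, there are a kernel and a fixed $\rho$ such that $B_F(h,\rho)=O(h^\beta)$, uniformly over $\|\mu\|_\beta\le M$.*

The equivalent kernel of RBC can thus have arbitrarily high order, even for $p=0$. In particular, the ceilings in Theorem 1 cannot be found from the equivalent kernel.

## 4. Choosing the Bandwidth Ratio in Practice

One additional order is available without changing the kernel. The leading boundary bias constant derived by CCF is affine in $1/\rho$, and it turns out always to have a root.

**Proposition 2.** *At a boundary point, every kernel has a ratio $\rho^\circ>1$ such that*
$$\sup_{F\in\mathscr F}|B_F(h,\rho^\circ)|=O\big(h^{\min\{\beta,\,p+2+\gamma,\,p+3\}}\big).$$
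*For every other fixed $\rho$, this supremum has exact order $h^{\min\{\beta,p+2\}}$. For $K(u)=(1-|u|)^a$ on $[-1,1]$, with $a\ge0$,*
$$\rho^\circ=\frac{(p+2-\nu)(2p+3+a)}{(p+1-\nu)(2p+4+a)}.$$

For local linear estimation of the level, $\rho^\circ=5/4$ with the uniform kernel and $\rho^\circ=9/7$ with the triangular kernel. Suppose that $\beta\ge4$, $\gamma\ge1$ and $h\asymp n^{-1/5}$, the usual order for point estimation. By Theorem 2, the worst-case coverage error is $O(n^{-4/5})$ at $\rho^\circ$, and has exact order $n^{-2/5}$ at every other fixed ratio. The ratios tabulated by CCF are all at most one.

Smoothness of $f$ is not needed if the ratio is computed from the covariates. Let $\hat b$ be the largest $b\le h$ for which $\sum_iW_iX_i^{p+2}=0$, with $\hat b=h$ if there is no largest solution.

**Proposition 3.** *At a boundary point, let $K$ be continuous on $\mathbb R$ and nonincreasing on $[0,\infty)$. Put $\zeta=\min\{\beta,p+3\}$ and $h\asymp n^{-1/(\zeta+1)}$. The interval computed with $(h,\hat b)$ has coverage error $O(n^{-\zeta/(\zeta+1)})$, uniformly over $\mathscr F(\beta,0)$.*

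Thus an empirically chosen bandwidth can improve the worst-case rate, contrary to a remark in Section 5 of CCF.

## 5. Minimax Rates for Coverage Error

**Corollary 1.** *Let Assumption 1 hold, let $z^2\ne3$, and put $r_\star=n^{-\zeta_\star/(\zeta_\star+1)}$. Every RBC interval satisfying Assumption 2 has*
$$\liminf_{n\to\infty}\ r_\star^{-1}\sup_{F\in\mathscr F}\big|\mathbb P_F[\theta\in I]-(1-\alpha)\big|>0 .$$
*With the kernel and ratio of Theorem 1(ii) and $h\asymp n^{-1/(\zeta_\star+1)}$, the supremum is $O(r_\star)$. This upper bound holds for every $\alpha$.*

To compare with Corollary 2 of CCF, take $\beta$ large.

Under their design condition, $\gamma=0$, the exponent is $p+2$ at all points. This confirms their boundary rate for nonrandom bandwidths. However, no interval satisfying Assumption 2 attains their interior rate $n^{-(p+3)/(p+4)}$ for odd $p-\nu$. Their derivation of it expands the design moments to first order in $h$, which requires more than continuity of $f$.

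Assuming $\gamma\ge1$ restores the interior rate, but then the boundary rate can be improved. No value of $\gamma$ makes both statements correct.

## 6. Conclusion

We determined the best coverage error rate of RBC over fixed kernels and comparable bandwidths. At a boundary point, the kernel and the ratio can add $p+1$ orders for the level and two orders for a derivative.

The results concern rates. We have not optimized constants, and the same orders are also available by raising $p$. Propositions 2 and 3 are the parts closest to practice, because they change only the second bandwidth. Kernels that vary with $n$ are not covered.

## Supplement: Proofs

### S.1. Setup

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or $F$. For a weight $w$, let $\pi_k$ be the monic orthogonal polynomials, with
$$u\pi_k=\pi_{k+1}+a_k\pi_k+\lambda_k\pi_{k-1},\qquad\lambda_k>0 .$$
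Define
$$P_k=D\pi_k,\qquad R_k=u^{d+k}-\Pi_pu^{d+k},\qquad L_k=DR_k,\qquad \bar A_k=\mathcal C_w(u^{d+k}).$$
Comparing coefficients gives $\bar A_1=a_0+\dots+a_d$ and
$$R_0=\pi_d,\quad R_1=\pi_{d+1}+\bar A_1\pi_d,\quad R_2=\pi_{d+2}+(\bar A_1+a_{d+1})\pi_{d+1}+\bar A_2\pi_d. \tag{S.1}$$

At the boundary the zeros of $\pi_k$ are positive, so $P_k$ has sign $(-1)^{k-\nu}$ for $k\ge\nu$. In that case we put
$$A_k=L_k/L_0,\qquad t=-P_{d+1}/P_d>0,\qquad \kappa=-\lambda_dP_{d-1}/P_d>0 .$$
Note that $A_1=\bar A_1-t$.

**Perturbing the weight.** Let $\partial_g$ be the derivative at $s=0$ when $w$ is replaced by $we^{sg}$. Write $\partial_1$ and $\partial_2$ for $g=u$ and $g=u^2$. Differentiating the normal equations gives $\partial_g\Pi_k\psi=\Pi_k\{g(\psi-\Pi_k\psi)\}$. Hence
$$\partial_gL_k=-D\Pi_p(gR_k),\qquad \partial_g\bar A_k=\mathcal C_w\{g(R_k-\bar A_k\pi_d)\}. \tag{S.2}$$
Similarly $\partial_1P_k=-\lambda_kP_{k-1}$. Since $\partial_1\log\|\pi_k\|^2=a_k$, we also have $\partial_1\lambda_k=\lambda_k(a_k-a_{k-1})$.

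**Random nodes.** The *$m$-point ensemble* of $w$ is the random vector $y$ with law proportional to $\prod_{i<j}(y_i-y_j)^2\prod_{i\le m}w(dy_i)$. By Cramer's rule and the Cauchy–Binet formula, $\Pi_{m-1}g$ is the mean of the polynomial that interpolates $g$ at $y$.

Let $\mathsf e_k$ and $\mathsf h_k$ be the elementary and complete symmetric functions [15]. Newton's interpolation formula then gives
$$R_k(u)=\mathbb E\Big[\mathsf h_k(u,y)\prod_{i\le d}(u-y_i)\Big],\qquad \bar A_k=\mathbb E\,\mathsf h_k(x), \tag{S.3}$$
where $y$ and $x$ are the $d$-point and $(d+1)$-point ensembles of $w$.

**Gain.** The bias (1) is linear in $\mu$ and vanishes on polynomials of degree at most $d$. For $\mu(x)=x^{d+k}$ it equals $h^{d+k}G_k\{f(h\,\cdot)\}$, where
$$G_k(\varphi)=\rho^{-k}L_0(K\varphi)\,\bar A_k\{K\varphi(\cdot/\rho)\}-L_k(K\varphi).$$
This is a rational function of finitely many moments, and it is unchanged when $\varphi$ is multiplied by a positive constant.

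Say that $(K,\rho)$ has *gain $j$* if
$$G_k\{f(h\,\cdot)\}=O(h^{j+1-k})\quad\text{as }h\to0$$
for all $1\le k\le j$ and every polynomial $f$ with $f(0)=1$. Every pair has gain $0$. Dilating $K$ rescales both bandwidths and does not affect the gain.

### S.2. Proof of Theorem 1

By Lemma S.1 in Section S.5, it suffices to show that the largest possible gain is $\bar\zeta-(p+2)$.

#### Step (I): interior points

Here $K$ is even, so $\bar A_1=0$ and $G_1(1)=-P_{d+1}$. The zeros of $\pi_k$ are real, simple and symmetric. Thus, for $k\ge\nu$, we have $P_k\ne0$ exactly when $k-\nu$ is even.

If $p-\nu$ is even, then $G_1(1)\ne0$ and no pair has gain $1$.

If $p-\nu$ is odd, then $G_1(1)=0$ and every pair has gain $1$. By (S.2), $\partial_1L_1=0$ and $\partial_1\bar A_1=\lambda_{d+1}$. Hence
$$G_1(1+hu)=h\rho^{-2}P_d\lambda_{d+1}+O(h^2),$$
and no pair has gain $2$.

#### Step (II): the ceiling for the level at the boundary

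Let $x$ be the $(d+1)$-point ensemble of $K$. Let $y$ be $\rho$ times the $d$-point ensemble of $uK(u)$. Evaluating (S.3) at $u=0$ shows that gain $j$ means
$$\frac{\mathbb E[\mathsf h_k(x)\prod_if(bx_i)]}{\mathbb E[\prod_if(bx_i)]}=\frac{\mathbb E[\mathsf h_k(y)\prod_if(by_i)]}{\mathbb E[\prod_if(by_i)]}+O(b^{j+1-k}),\qquad 1\le k\le j .$$
We claim that this is equivalent to
$$\mathbb E\psi(x)=\mathbb E\psi(y)\quad\text{for every symmetric function }\psi\text{ of degree at most }j. \tag{S.4}$$

Expanding in powers of $b$ shows that (S.4) is sufficient.

For necessity, suppose inductively that the means agree in degrees below $l$, where $l\le j$. The denominators then agree modulo $b^l$. So for $1\le k\le l$, the numerators agree modulo $b^{l+1-k}$. As $f$ varies, the coefficients of $b^{l-k}$ in $\prod_if(bx_i)$ span the symmetric functions of degree $l-k$. Their products with the $\mathsf h_k$ span those of degree $l$, because the $\mathsf h_k$ generate the ring. This proves the claim.

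Since $\mathsf e_{d+1}(x)>0$ and $\mathsf e_{d+1}(y)=0$, no pair has gain $d+1$.

#### Step (III): attaining the ceiling for the level

Fix $\rho\ge4$ and put $r_k=\rho^{2k}-\rho^k$. The polynomial (2) is $V(s)=\sum_{k\le d}(-s)^k/(r_1\cdots r_k)$, so
$$V(\rho^2s)\equiv V(\rho s)-sV(s)\pmod{s^{d+1}}. \tag{S.5}$$

*The zeros of $V$.* We use the dominant-term argument of [13]. For this paragraph only, set $r_0=0$ and $r_{d+1}=\infty$. Note that $r_{k+1}>\rho^2r_k$. On $[2r_k,r_{k+1}/2]$, the terms of $V$ increase in modulus up to the $k$th and decrease after it. The moduli of its two neighbours sum to less than its own. So $V$ has sign $(-1)^k$ on that interval. Its $d$ zeros therefore satisfy $s_k\in(r_k/2,2r_k)$, and
$$s_{k+1}/s_k>\rho^2/4\ge\rho. \tag{S.6}$$

*The kernel.* Define
$$Q_0(s)=V(s),\qquad Q_1(s)=V(\rho s),\qquad Q_{i+2}=Q_{i+1}-\rho^isQ_i .$$
By (S.5) and induction,
$$Q_i(s)\equiv V(\rho^is)\pmod{s^{d+1}}\qquad\text{for all }i\ge0. \tag{S.7}$$

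The polynomials $H_{2d+i}(v)=v^{2d+i}Q_i(v^{-2})$ are monic and alternately even and odd. They satisfy
$$H_{2d+i+2}=vH_{2d+i+1}-\rho^iH_{2d+i}.$$
The zeros of $H_{2d}$ are $\pm s_k^{-1/2}$. Those of $H_{2d+1}$ are $0$ and $\pm(\rho/s_k)^{1/2}$. By (S.6) the two sets strictly interlace.

Two monic polynomials of consecutive degrees with strictly interlacing real zeros belong to an orthogonal sequence [19]. Thus the recurrence extends down to degree zero with positive coefficients, and parity makes its diagonal terms vanish.

Truncate the associated Jacobi matrix at a large even size. Its spectral measure is even and has no atom at zero. Let $\sigma$ be the image of this measure under $v\mapsto v^2$. Below the truncation,
$$H_{2k}(v)=\pi_k(v^2),\qquad H_{2k+1}(v)=v\,\tilde\pi_k(v^2),$$
where $\pi_k$ and $\tilde\pi_k$ are orthogonal for $\sigma(du)$ and $u\,\sigma(du)$, respectively [10, Ch. I].

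By Lemma S.2 there is a kernel $K$ whose moments agree with those of $\sigma$ to an order high enough that these polynomials are the same for $K$ whenever $k\le2d$. Writing $\pi^*_k(s)=s^k\pi_k(1/s)$, we obtain
$$\pi^*_{d+l}=Q_{2l},\qquad \tilde\pi^*_{d+l-1}=Q_{2l-1},\qquad 1\le l\le d .$$

*Verification of (S.4).* For the $m$-point ensemble $\xi$ of any weight, the Heine–Christoffel formula [3] states that
$$\mathbb E\prod_{k=1}^d\prod_{i=1}^m(1-v_k\xi_i)=\frac{\det\big[v_k^{d-l}\pi^*_{m+l-1}(v_k)\big]_{k,l\le d}}{\det\big[v_k^{d-l}\big]_{k,l\le d}} .$$
The denominator is homogeneous. So the terms of total degree at most $d$ on the left depend only on the $\pi^*_{m+l-1}$ modulo $s^{d+1}$.

For $x$ these polynomials are $Q_{2l}(s)$, and for $y$ they are $Q_{2l-1}(\rho s)$. They agree modulo $s^{d+1}$ by (S.7). Hence $\mathsf e_{k_1}\cdots\mathsf e_{k_d}$ has the same mean under $x$ and $y$ whenever $k_1+\dots+k_d\le d$. These products span the symmetric functions of degree at most $d$, so $(K,\rho)$ has gain $d=p+1$.

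*The example (3).* For $d=2$ and $\rho=2$, the zeros of $V$ are $6\pm2\sqrt3$. Their ratio exceeds $\rho$, so the construction applies. Dilating $\sigma$ by $12$ gives the moments (3). As a direct check, these moments give
$$(A_1,A_2,\partial_1A_1)=(12,192,72),\qquad(\bar A_1,\bar A_2,\partial_1\bar A_1)=(24,768,288),$$
which satisfy the conditions (S.8) below.

#### Step (IV): the ceiling for derivatives at the boundary

Let $\nu\ge1$, so that $d\ge2$. Define
$$\mathcal D(A)=2\partial_1A_2-2A_1\partial_1A_1-\partial_1^2A_1-\partial_2A_1,$$
and define $\mathcal D(\bar A)$ likewise. Take $f$ to be a Taylor polynomial of $\exp(\tau_1x+\tau_2x^2)$. Comparing coefficients shows that gain $3$ implies $\mathcal D(\bar A)=\rho^3\mathcal D(A)$.

By (S.1) and (S.2),
$$\begin{aligned}
\partial_1\bar A_1&=\lambda_{d+1},&\partial_1\bar A_2&=\lambda_{d+1}(\bar A_1+a_{d+1}),\\
\partial_1^2\bar A_1&=\lambda_{d+1}(a_{d+1}-a_d),&\partial_2\bar A_1&=\lambda_{d+1}(a_{d+1}+a_d).
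\end{aligned}$$
Hence $\mathcal D(\bar A)=0$.

Next, (S.2) gives $\partial_gA_k=-D\Pi_p(gS_k)/P_d$, where $S_k=R_k-A_k\pi_d$. Explicitly,
$$S_1=\pi_{d+1}+t\pi_d,\qquad S_2=\pi_{d+2}-(P_{d+2}/P_d)\pi_d+(\bar A_1+a_{d+1})S_1 .$$
With $\eta=\lambda_{d-1}P_{d-2}/P_{d-1}$, the recurrence yields
$$\begin{aligned}
\partial_1A_1&=\kappa t=\lambda_dP_{d-1}P_{d+1}/P_d^2,\\
\partial_1A_2&=\kappa t\,(\bar A_1+a_{d+1}+P_{d+2}/P_{d+1}),\\
\partial_1^2A_1&=\kappa t\,(a_d-a_{d-1}-\eta+\lambda_{d+1}/t-2\kappa),\\
\partial_2A_1&=\kappa t\,(a_d+a_{d-1}+\eta+\lambda_{d+1}/t).
\end{aligned}$$
Using $A_1=\bar A_1-t$ and the recurrence once more,
$$\mathcal D(A)=2\kappa t\left\{\frac{D(u\pi_{d+1})}{P_{d+1}}-\frac{D(u\pi_d)}{P_d}\right\}=\frac{2\nu\kappa t}{P_{d+1}}\,S_1^{(\nu-1)}(0).$$

The polynomial $S_1$ is the characteristic polynomial of a Jacobi matrix, so its zeros are real and simple. By Rolle's theorem, the same is true of $S_1^{(\nu-1)}$. Since $S_1^{(\nu)}(0)=0$, it follows that $S_1^{(\nu-1)}(0)\ne0$. Thus $\mathcal D(A)\ne0$, and no pair has gain $3$.

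#### Step (V): attaining the ceiling for derivatives

Gain $2$ is equivalent to
$$\bar A_1=\rho A_1,\qquad \bar A_2=\rho^2A_2,\qquad \partial_1\bar A_1=\rho^2\partial_1A_1. \tag{S.8}$$

Put $E=A_1^2+\partial_1A_1-A_2$, and define $\bar E$ likewise. Comparing coefficients of $u^d$ in the formula (S.1) for $R_2$ shows that $\bar E$ is the coefficient of $u^{d-1}$ in $\pi_{d+1}$. Thus $A_1,\bar A_1,E,\bar E$ and $\kappa t$ involve moments only through order $2d+1$. They are rational functions of $a_0,\dots,a_d$ and $\lambda_1,\dots,\lambda_d$.

It is enough to choose these parameters so that
$$\bar E/\bar A_1^2=E/A_1^2. \tag{S.9}$$
Then $\rho=\bar A_1/A_1$ and $\lambda_{d+1}=\rho^2\kappa t$ give (S.8).

Take $a_0=\dots=a_{d-1}=1$, $a_d=a\ge1$ and $\lambda_1=\dots=\lambda_d=\epsilon$. The quantities in (S.9) extend continuously to $\epsilon=0$. There $\kappa=0$, $\pi_{d+1}=(u-a)(u-1)^d$, and $R_k$ is the remainder of the degree-$p$ Taylor expansion of $u^{d+k}$ at $1$.

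With $\bar\nu=d-\nu\ge1$, the integral form of the remainder gives $A_k=\binom{d+k}{k}\bar\nu/(\bar\nu+k)$. So at $\epsilon=0$,
$$\frac{E}{A_1^2}=1-\frac{d+2}{2(d+1)}\cdot\frac{(\bar\nu+1)^2}{\bar\nu(\bar\nu+2)},\qquad \frac{\bar E}{\bar A_1^2}=\frac{\binom d2+ad}{(d+a)^2}.$$

The last factor in the first expression lies in $(1,4/3]$, and $d\ge2$. Hence the first expression lies strictly between $0$ and $d/(2d+2)$. The second equals $d/(2d+2)$ at $a=1$ and tends to zero as $a\to\infty$. By continuity, (S.9) has a solution $a>1$ for every sufficiently small $\epsilon>0$.

For such $\epsilon$, the Jacobi matrix of size $d+1$ is positive definite, and $\lambda_{d+1}>0$. Choose $a_{d+1}$ large enough that the matrix of size $d+2$ is also positive definite. Its spectral measure has $d+2$ positive atoms. Lemma S.2 gives a kernel with the same moments through order $2d+3$, and this kernel satisfies (S.8). ∎

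### S.3. Proofs of Theorem 2 and Corollary 1

Subtracting a Taylor polynomial of degree at most $d$ from $\mu$ does not change coverage. We may therefore assume that $\theta=0$ and that $|\mu|\le C\delta$ on the window $|x|\le\max\{h,b\}$.

#### Step (I): conditioning on the design

Let $\mathcal G$ be the event that the window holds at most $CN$ observations and that the scaled Gram matrices of both fits have eigenvalues at least $c$. Bernstein's inequality gives $\mathbb P(\mathcal G^c)\le Ce^{-cN}$.

On $\mathcal G$ we have $|W_i|\le C/N$ and $\sum_iW_i(X_i/h)^\nu=\nu!$. The variances $v_i=\mathbb V[\varepsilon_i\mid X_i]$ lie in $[c,C]$, so $\sum_iW_i^2v_i\asymp1/N$. Put
$$\omega_i=\frac{W_i}{(\sum_jW_j^2v_j)^{1/2}},\qquad \Xi=\sum_i\omega_i\mu(X_i).$$
Then $|\omega_i|\le CN^{-1/2}$, and at least $cN$ indices have $|\omega_i|\ge cN^{-1/2}$. Call these indices *active*.

The sum $\hat B=\sum_iW_i\mu(X_i)$ is (1) with sample moments in place of population moments. On $\mathcal G$ it is smooth in the design moments. It is linear in the moments involving $\mu$, which are $O(\delta)$ with variance $O(\delta^2/N)$. Therefore
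$$\mathbb E[(\hat B-B_F)^2;\mathcal G]\le C\delta^2/N,\qquad \Xi^2\asymp N\hat B^2\ \text{ on }\mathcal G. \tag{S.10}$$

In the next three steps we condition on a design in $\mathcal G$.

#### Step (II): linearizing the Studentization

Let $U=\sum_i\omega_i\varepsilon_i$ and $U'=\sum_i\omega_i^2(\varepsilon_i^2-v_i)$.

In the window, each residual is the sum of three parts. The first is $\varepsilon_i$, and the second is nonrandom and $O(\delta)$. The third is a polynomial in $X_i/h$ whose coefficients are sums of errors with weights $O(1/N)$. Expanding the square gives
$$\hat s^2:=\sum_i\omega_i^2\{Y_i-\hat m_b(X_i)\}^2=1+U'+O(\delta^2+|Z|^2/N).$$
Here $Z$ is a vector of fixed dimension, which we take to include $\sqrt N\,U'$. It is a sum over observations of independent centred terms, and $\mathbb E|Z|^2\le C$.

For $y\ge-1$ we have $|\sqrt{1+y}-1-y/2|\le\min\{y^2,|y|\}/2$. So the two noncoverage events $\pm(U+\Xi)>z\hat s$ can be written as
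$$T_\pm>z\mp\Xi+\Delta,\qquad T_\pm=\pm U-zU'/2,\qquad |\Delta|\le C(\delta^2+|Z|^2/N).$$

#### Step (III): proof of part (i)

Each $T_\pm$ is a sum of at most $CN$ independent centred terms with fourth moments $O(N^{-2})$. Let $\kappa_3=\sum_i\omega_i^3\mathbb E\varepsilon_i^3=O(N^{-1/2})$. The variance of $T_\pm$ is $1\mp z\kappa_3+O(1/N)$, and its third cumulant is $\pm\kappa_3+O(1/N)$.

For $|s|\le c\sqrt N$, a Taylor expansion shows that the characteristic function of $T_\pm$ differs from its one-term Edgeworth approximation by at most $CN^{-1}(s^4+s^6)e^{-cs^2}$.

For $|s|>c\sqrt N$, the characteristic function has modulus at most $e^{-c'N}$. Indeed, the law of $\varepsilon_i\mp z\omega_i\varepsilon_i^2/2$ has a component of mass at least $1/2$ with uniformly bounded support and density. So each active factor is bounded away from one in modulus.

Esseen's smoothing inequality [16] with cutoff $N$ now gives, uniformly in $y$,
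$$\mathbb P[T_\pm>y]=1-\Phi(y)\pm\kappa_3\chi(y)+O(1/N),\qquad \chi(y)=\phi(y)\Big\{\frac{y^2-1}{6}-\frac{zy}{2}\Big\}.$$

To remove $\Delta$, split the observations into two groups, each containing about half of the active indices. The same expansion applies to either group's part of $T_\pm$. That part therefore falls in any interval of length $l$ with probability at most $C(l+1/N)$.

Write $Z=Z^{(1)}+Z^{(2)}$ accordingly, so that $|Z|^2\le4\max_j|Z^{(j)}|^2$. Conditioning on group $j$ and using the bound for the other group,
$$\mathbb P\big[|T_\pm-y|\le|\Delta|\big]\le C\sum_{j=1}^2\mathbb E\Big[\delta^2+\frac{1+|Z^{(j)}|^2}{N}\Big]\le C(\delta^2+N^{-1}).$$

Now add the two tails. The normal terms sum to $\alpha$ plus a nonnegative quantity of exact order $\min\{\Xi^2,1\}$. The skewness terms sum to
$$\kappa_3\{\chi(z-\Xi)-\chi(z+\Xi)\}=O\big(N^{-1/2}\min\{|\Xi|,1\}\big).$$
Absorbing this term by Young's inequality, we obtain on $\mathcal G$
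$$c\min\{\Xi^2,1\}-C(N^{-1}+\delta^2)\le1-\alpha-\mathbb P[\theta\in I\mid X_1,\dots,X_n]\le C(\Xi^2+N^{-1}+\delta^2). \tag{S.11}$$
Taking expectations and using (S.10) proves part (i).

#### Step (IV): proof of part (ii)

Take a uniform design and $\mu=0$. Let $\varepsilon_i$ be conditionally normal with variance $\sigma_i^2$, where the $\sigma_i^2$ are independent and equal $1\pm\epsilon$ with equal probability. We compare $\epsilon=0$ with $\epsilon=1/2$. In both cases $v_i=1$, so the weights $\omega_i$ are the same.

On the window indices, $\hat s^2=\varepsilon'\mathbf A\varepsilon$ with $\mathbf A=\operatorname{diag}(\omega_i^2)+\mathbf R$, and the entries of $\mathbf R$ are $O(N^{-2})$.

Condition on $\Sigma=\operatorname{diag}(\sigma_i^2)$. Put $\tau^2=\omega'\Sigma\omega$ and $U_0=U/\tau$. Regressing $\varepsilon$ on the standard normal variable $U_0$ gives
$$\hat s^2/\tau^2=aU_0^2+2\xi U_0+Q,\qquad a=\omega'\Sigma\mathbf A\Sigma\omega/\tau^4=O(1/N),$$
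where $(\xi,Q)$ is independent of $U_0$. Gaussian moment formulas give $\mathbb E\xi^2=O(N^{-2})$, $\mathbb E|Q-1|^3=O(N^{-3/2})$, and
$$\mathbb EQ=1-a+\frac{\operatorname{tr}(\mathbf R\Sigma)}{\tau^2},\qquad \mathbb VQ=\frac{2}{\tau^4}\sum_i\omega_i^4\sigma_i^4+O(N^{-2}).$$

Coverage means that $U_0$ lies in an interval with centre $O(|\xi|)$ and squared half-length $z^2Q/(1-z^2a)+O(\xi^2)$. Also $\mathbb P[Q<1/2]=O(N^{-3/2})$. Expanding $2\Phi(z\sqrt y)-1$ at $y=1$, the conditional coverage is
$$1-\alpha+z\phi(z)\Big\{\frac{\operatorname{tr}(\mathbf R\Sigma)}{\tau^2}+(z^2-1)a-\frac{1+z^2}{2\tau^4}\sum_i\omega_i^4\sigma_i^4\Big\}+O(N^{-3/2}).$$

Now average over $\Sigma$. We have $\tau^2\in[1/2,3/2]$, $\mathbb E|\tau^2-1|=O(N^{-1/2})$, and
$$\mathbb E[\omega'\Sigma\mathbf A\Sigma\omega]=\omega'\mathbf A\omega+\epsilon^2\sum_i\omega_i^4+O(N^{-2}).$$
So the coverage probabilities at $\epsilon=1/2$ and $\epsilon=0$ differ by
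$$\tfrac18z\phi(z)(z^2-3)\sum_i\omega_i^4+O(N^{-3/2}).$$
Since $\sum_i\omega_i^4\ge c/N$ on $\mathcal G$, averaging over the design proves part (ii). ∎

**Proof of Corollary 1.** Write $\zeta=\zeta_\star$. Since $\zeta\le\min\{\beta,2p+3\}$, we have $\delta^2\le h^\zeta$. The upper bound follows from Theorems 1(ii) and 2(i).

For the lower bound, fix a large constant $\Lambda$. If $Nh^\zeta\le\Lambda$, then $1/N\ge cr_\star$ and Theorem 2(ii) applies.

Otherwise $N^{-1}+\delta^2\le(\Lambda^{-2}+\Lambda^{-1})Nh^{2\zeta}$, and the left side also tends to zero. Theorems 1(i) and 2(i) then bound the worst-case error below by $c\min\{Nh^{2\zeta},1\}\ge cr_\star$. ∎

### S.4. Proofs of the Propositions

**Proof of Proposition 2.** Gain $1$ is equivalent to $\rho=\bar A_1/A_1$. By (S.3), with $\bar\nu=d-\nu$ and $y$ the $d$-point ensemble of $K$,
$$A_1=\frac{\mathbb E[\mathsf e_1(y)\mathsf e_{\bar\nu}(y)-\mathsf e_{\bar\nu+1}(y)]}{\mathbb E\,\mathsf e_{\bar\nu}(y)}>0. \tag{S.12}$$
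Since $A_1=\bar A_1-t<\bar A_1$, the ratio exceeds one. The bounds follow from Lemma S.1.

For $K=(1-u)^a$, the polynomial $\pi_k$ is proportional to ${}_2F_1(-k,k+a+1;1;u)$. Its coefficients give
$$\bar A_1=\frac{(d+1)^2}{2d+2+a},\qquad \frac{t}{\bar A_1}=\frac{d+1+a+\nu}{(d+1-\nu)(2d+1+a)}.$$
The formula follows from $\rho^\circ=(1-t/\bar A_1)^{-1}$. ∎

**Proof of Proposition 1.** Fix an odd $J\ge\beta$. By Taylor expansion of $\mu$, it suffices to arrange that $\bar A_k=\rho^kA_k$ for $1\le k\le J$.

Let the moments $m_0,\dots,m_{2d}$ be those of the uniform kernel. This fixes $A_1$, which is positive by (S.12). Both $\bar A_k$ and $A_k$ are linear in the moments, with fixed coefficients. Their highest moments are $m_{2d+k}$ and $m_{2d+k-1}$, with the positive coefficients $1/\|\pi_d\|^2$ and $\kappa/\|\pi_d\|^2$.

The equations therefore determine $m_{2d+k}$ recursively, as a polynomial in $\rho$ of degree $k(k+1)/2$ with positive leading coefficient. The degree of $m_i$ is convex in $i$, with a strictly positive second difference at each $i\ge2d$.

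Scale the Hankel matrices $(m_{i+j})$ and $(m_{i+j+1})$ of size $d+(J+1)/2$ to have unit diagonal. As $\rho\to\infty$, each converges to the direct sum of a fixed positive definite block and an identity matrix. So both are positive definite for large $\rho$. Gaussian quadrature then gives a measure with $d+(J+1)/2$ positive atoms and moments $m_0,\dots,m_{2d+J}$. Apply Lemma S.2. ∎

**Proof of Proposition 3.** Let $\hat w_b$ put mass $K(X_i/b)/(nb)$ at $X_i/b$. By the sample version of (1), the equation that defines $\hat b$ is
$$b\,\bar A_1(\hat w_b)=h\,A_1(\hat w_h).$$

With probability at least $1-Ce^{-cN}$, the window holds at most $CN$ points and the degree-$d$ Gram matrix of $\hat w_h$ has eigenvalues at least $c$. Then (S.12) and compactness give $A_1(\hat w_h)\ge c_0$ for some $c_0\in(0,1)$.

Put $b_0=c_0h/(d+2)$. With probability of the same order, the Gram matrix at $b_0$ is also bounded below. By monotonicity of $K$, so is the Gram matrix at every $b\in[b_0,h]$.

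The left side of the equation is continuous on this interval. It exceeds the right side at $b=h$, because $t>0$. It is smaller at $b=b_0$, because $\bar A_1\le d+1$. Hence $\hat b\in[b_0,h]$.

The resulting weights reproduce polynomials of degree $p+2$, so $\Xi^2\le CNh^{2\zeta}$. The bound (S.11) is conditional on the design and applies to these weights. Since $\delta^2\le h^\zeta$, the result follows. ∎

### S.5. Lemmas

**Lemma S.1.** *Let $h\to0$.*

*(a) If $(K,\rho)$ has gain $j$, then $\sup_{\mathscr F}|B_F|=O(h^{\min\{\beta,\,d+1+\gamma,\,d+1+j\}})$.*

*(b) If $\sup_{\mathscr F}|B_F|=o(h^{d+j})$ along a sequence with $\rho\to\rho_0\in(0,\infty)$, then $(K,\rho_0)$ has gain $j$.*

*(c) Uniformly for $\rho$ in a compact subset of $(0,\infty)$, $\sup_{\mathscr F}|B_F|\ge ch^{\min\{\beta,\,d+1+\gamma\}}$.*

*Proof.* (a) The Gram matrices are bounded above and below uniformly over $\mathscr F$. Taylor expansion of $\mu$ gives
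$$B_F=\sum_{1\le k<\beta-d}\frac{\mu^{(d+k)}(0)}{(d+k)!}\,h^{d+k}G_k\{f(h\,\cdot)\}+O(h^\beta),$$
with the $G_k$ bounded. This settles the case $\gamma=0$ and the terms with $k>j$.

For the other terms, replace $f$ by its Taylor polynomial. This changes $G_k$ by $O(h^\gamma)$. What remains is $O(h^{j+1-k})$. The bound is uniform, because $G_k$ is jointly analytic in $h$ and the bounded Taylor coefficients.

(b) Fix $k\le j$ and a polynomial $f$ with $f(0)=1$. Write $G_k\{f(s\,\cdot)\}=\sum_ig_i(\rho)s^i$, where the $g_i$ are continuous and the expansion is locally uniform in $\rho$.

For all small $\tau\ge0$, the class contains a distribution with design proportional to $f(\tau x)$ and with $\mu$ a fixed nonzero multiple of $x^{d+k}$. Thus
$$\sum_{i\le j-k}g_i(\rho)\,\tau^ih^i=o(h^{j-k}).$$
Use $j-k+1$ distinct values of $\tau$ and invert the Vandermonde matrix. This gives $g_i(\rho_0)=0$ for all $i\le j-k$.

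(c) First take a uniform design and $\mu(x)=ch^\beta g(x/h)$, where $g$ is smooth and compactly supported, $Dg=1$, and $\int|g|$ is small. Then (1) gives $|B_F|\ge ch^\beta/2$.

For the other bound, write $D\Pi_p\psi=\int K\ell\psi$, where $\ell$ is a nonzero polynomial of degree at most $p$. By (S.2), the derivative of $G_1(1+sg)$ at $s=0$ is $\int g\Theta$, where
$$\Theta(u)=\frac{P_d}{\|\pi_d\|^2}(K\pi_d\pi_{d+1})(\rho u)+K(u)\ell(u)\big\{\pi_{d+1}(u)+(1-\rho^{-1})\bar A_1\pi_d(u)\big\}.$$

The second term is $K$ times a nonzero polynomial. If $\rho\ne1$, the first term either vanishes or has essential support of a different radius. If $\rho=1$, then $\Theta=K\pi_{d+1}(\ell+P_d\pi_d/\|\pi_d\|^2)$. In each case $\Theta$ is nonzero on a set of positive measure.

Choose a smooth, compactly supported $g$ with $\int g\Theta\ne0$. For a small fixed $\tau>0$, the density proportional to $1+\tau h^\gamma g(x/h)$ is allowed in $\mathscr F$, and
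$$|G_1(1+\tau h^\gamma g)-G_1(1)|\ge ch^\gamma .$$
Take $\mu$ proportional to $x^{d+1}$. Either this design or the uniform design gives $|B_F|\ge ch^{d+1+\gamma}$. The same $g$ and $\tau$ work for nearby ratios, and compactness gives uniformity in $\rho$. ∎

**Lemma S.2.** *Let $\sigma$ be a positive measure consisting of $m$ atoms in $(0,R)$. There is a polynomial $Q$ such that $e^{Q(u)}du$ on $[0,R]$ has the same moments as $\sigma$ through order $2m-1$.*

*Proof.* This is the standard maximum entropy argument. Consider the convex function
$$Q\mapsto\int_0^Re^Q\,du-\int Q\,d\sigma$$
on polynomials of degree at most $2m-1$. We show that it tends to infinity along every ray.

This is clear if $Q$ is positive somewhere on $[0,R]$. If $Q\le0$ there and $Q\not\equiv0$, then $Q$ cannot vanish at all $m$ atoms, since each would be a double zero. Hence $\int Q\,d\sigma<0$.

A minimizer therefore exists, and its first-order conditions are the moment identities. ∎

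Rescaling $[0,R]$ to $[0,1]$ and reflecting about zero turns this weight into a kernel that satisfies Assumption 2.
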